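# LOWER BOUNDS FOR DISCRETE OPTIMIZATION WITH UNEQUAL COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sum of $n$ increasing concave functions of nonnegative integer variables is maximized subject to one constraint, with positive integer costs and budget $M$. The functions are known only through their values. Examples are given in which any exact procedure, even a randomized one, needs $\Omega(2^n)$ evaluations. For every $\varepsilon>0$ and all large $M$, other examples need $M^{1-\varepsilon}$ evaluations although they have only $O_\varepsilon(\log M)$ variables. The base 2 and the exponent 1 are best possible. No complexity hypothesis is used.

## 1. Introduction

Fox [7] shows that, with concave returns, marginal analysis is optimal when all costs are equal and brackets the optimum when they are not. To close the remaining gap he turns to dynamic programming. The two methods use very different amounts of information. With equal costs, the marginal allocation can be located from $O(n\log M)$ values of the return functions [8], whereas dynamic programming tabulates the functions in full.

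We ask whether some refinement of marginal analysis can be exact for unequal costs and still look at few values. NP-hardness does not settle this, since a linear knapsack problem is determined by $O(n)$ values. We show that the answer is no, even if computation is free. With logarithmically many activities, $M^{1-\varepsilon}$ values of a single concave function may have to be examined.

## 2. Problem

$$(*)\qquad \max\{\phi(x): x\in\mathbb Z_{\ge0}^n,\ C(x)\le M\},$$

where

$$\phi(x)=\sum_j\phi_j(x_j),\qquad C(x)=\sum_j c_jx_j .$$

The costs $c_j$ and the budget $M$ are positive integers. Each return function $\phi_j$ is strictly increasing and concave; that is, its first differences are positive and nonincreasing.

A *procedure* is given $n$, the costs and the budget. In one *evaluation* it chooses $j$ and an integer $y\ge0$, and learns $\phi_j(y)$. The choices may be adaptive, and only evaluations are counted, in the worst case. A deterministic procedure must return an optimal allocation. A randomized procedure must do so with probability at least $1/2$ on every problem. Logarithms are to base 2.

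## 3. Construction

We build problems whose optimal allocations assign many different amounts to one activity. The building block is as follows.

Let $a_1,\dots,a_d,b,\Lambda$ be positive integers, and let $p_1,\dots,p_d$ be integers. For $u\in\mathbb Z^d$, put

$$r(u)=b-a\cdot u,\qquad g(u)=r(u)^2+p\cdot u+\Lambda\sum_j a_ju_j(u_j-1).$$

Suppose that $K\ge2$ vectors in $\{0,1\}^d$ minimize $g$ over $\mathbb Z^d$ and give distinct values of $r$, all in $\{0,\dots,\Lambda-1\}$. We then call the data a *seed* of *multiplicity* $K$ and *size*

$$R=\Lambda+\sum_j a_j .$$

In this section, implied constants depend only on the seed.

**Lemma 1.** Given a seed and an integer $k\ge1$, there is a problem $(*)$ with $kd+1$ activities and the following properties.

(a) The costs and the budget $M_k$ are less than $R^k$. The returns are nonnegative integers, and the optimal value is $O(R^{2k})$.

(b) Activity 0 has cost 1. For $0\le y\le M_k$, the differences $\phi_0(y+1)-\phi_0(y)$ are at least 2 and fall by 2 at each step. Thereafter they equal 1.

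(c) The coordinate $x_0$ takes at least $K^k$ values on the optimal allocations.

*Proof.* Besides activity 0, take activities $(i,j)$ for $1\le i\le k$ and $1\le j\le d$. Set

$$c_{ij}=R^{k-i}a_j,\qquad M_k=b(1+R+\dots+R^{k-1}).$$

Any of the $K$ minimizers shows that $b=r(u)+a\cdot u\le R-1$. Hence $M_k<R^k$.

For an allocation $x$, define $s_0=0$ and

$$u^i_j=x_{ij}-s_{i-1},\qquad s_i=\Lambda s_{i-1}+r(u^i)=Rs_{i-1}+b-\sum_j a_jx_{ij}. \tag{1}$$

Then $s_k=M_k-\sum c_{ij}x_{ij}$. Thus $x$ exhausts the budget exactly when $x_0=s_k$.

Put

$$\psi_j(y)=\Lambda a_jy(y-1)+p_jy,\qquad \sigma=2\Lambda b+\sum_j p_j-\Lambda\sum_j a_j .$$

Expand $s_i^2$ and $\psi_j(s_{i-1}+u^i_j)$. The terms $\pm2\Lambda s_{i-1}\,a\cdot u^i$ cancel, leaving

$$s_i^2+\sum_j\psi_j(x_{ij})=\Lambda R\,s_{i-1}^2+\sigma s_{i-1}+g(u^i).$$

Multiply by $(\Lambda R)^{k-i}$ and sum over $i$. The squares telescope, and each $s_{i-1}$ is an affine function of $x$ by (1). For allocations that exhaust the budget, we obtain

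$$F_0(x_0)+\sum_{i,j}F_{ij}(x_{ij})=\text{constant}+\sum_i(\Lambda R)^{k-i}g(u^i), \tag{2}$$

where

$$F_0(y)=y^2,\qquad F_{ij}(y)=(\Lambda R)^{k-i}\psi_j(y)+\Big(\sigma a_jR^{k-i-1}\sum_{h=i+1}^k\Lambda^{k-h}\Big)y .$$

These are convex quadratics with integer coefficients, and they vanish at 0.

Consider an activity with cost $c$ and quadratic $F$, and an integer $y\ge 0$ with $cy\le M_k$. For activity $(i,j)$ this implies $y<R^i$. Since $2\le\Lambda\le R$, in every case

$$|F(y+1)-F(y)|=O(cR^k).$$

We can therefore choose one integer $\lambda=O(R^k)$ such that all the numbers $\lambda c-[F(y+1)-F(y)]$ are at least 2. Let the return of the activity vanish at 0, have these numbers as its first differences while $cy\le M_k$, and have first differences 1 thereafter.

The returns are concave and strictly increasing, and (b) holds. The return per unit of cost is $O(R^k)$, which gives (a).

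Every optimal allocation exhausts the budget, because activity 0 has cost 1. On such allocations, $\phi(x)$ equals $\lambda M_k$ minus the left side of (2).

Now choose each $u^i$ from the $K$ minimizers. Define $s_i$ and $x_{ij}$ by (1), and put $x_0=s_k$. All coordinates are nonnegative, and the allocation is optimal by (2). The base-$\Lambda$ digits of $x_0$ are $r(u^1),\dots,r(u^k)$, which proves (c). ||

Let $Y$ be a set of $K^k$ values given by (c). For $v\in Y$, let $\mathcal P_v$ be the problem obtained by adding 1 to the single number $\phi_0(v)$. By (b), the altered function is still concave and strictly increasing.

**Lemma 2.** In $\mathcal P_v$, every feasible allocation with $x_0\ne v$ falls short of the optimum by at least 1. For any procedure making at most $q$ evaluations, there is a $v\in Y$ such that, on $\mathcal P_v$, it returns $x_0=v$ with probability at most $(q+1)/K^k$.

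*Proof.* The alteration raises the optimal value by 1 and does not affect allocations with $x_0\ne v$. This proves the first statement.

Fix the random choices of the procedure, and run it on the unaltered problem. At most $q+1$ elements of $Y$ occur as an argument of $\phi_0$ or as the returned value of $x_0$. For every other $v\in Y$, the run on $\mathcal P_v$ is identical and returns $x_0\ne v$. Now average over $v$ and over the random choices. ||

The argument also applies if the procedure is told every return function except $\phi_0$, or if an evaluation reveals $\phi(x)$ for a whole allocation $x$.

## 4. Example

**Theorem 1.** Let $n\ge2$. With costs $1,1,3,9,\dots,3^{n-2}$ and budget $(3^{n-1}-1)/2$, every deterministic procedure needs at least $2^{n-1}-1$ evaluations, and every randomized procedure needs at least $2^{n-2}-1$.

*Proof.* Take $d=1$, $a_1=p_1=b=1$ and $\Lambda=2$. Then $r(u)=1-u$ and $g(u)=1+3u(u-1)$. This is a seed with $K=2$ and $R=3$. Apply Lemmas 1 and 2 with $k=n-1$. ||

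Apart from $F_0$, the quadratic belonging to cost $3^h$ is $2\cdot6^hy^2-3^hy$. For $n=3$, the unaltered problem amounts to minimizing

$$x_0^2+(2y^2-y)+(12z^2-3z)\quad\text{subject to}\quad x_0+y+3z=4 .$$

The minimum is 10. It is attained at $(0,1,1)$, $(1,0,1)$, $(2,2,0)$ and $(3,1,0)$.

The earlier lower bounds on evaluations that we know for $(*)$ come from the equal-cost case and are at most of order $n\log M$; see Frederickson and Johnson [8] and Hochbaum [9]. Bounds exponential in $n$ are known for general convex integer programming; see Basu [3]. There the adversary can hide an arbitrary convex body in $n$ dimensions. Here the feasible set is known, the objective is separable, and only one function of one variable is hidden.

In terms of the budget, Theorem 1 gives about $M^{0.63}$ evaluations. To bring the exponent near 1, we need seeds whose multiplicity is nearly their size.

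## 5. A Quadratic Inequality

A seed must cancel the square $r^2$ by separate terms, for many values of $r$. We cut the digits of $r$ into blocks and represent each block by the values of a polynomial at fixed nodes. The square can then be computed node by node.

Lists of values that do not come from low-degree polynomials must be penalized. Giving the test for this its own digits would double the length of the costs. We therefore superimpose the test on higher digits of $r$, and use a few linear equations to control the resulting cross terms.

Multiplication by evaluation and interpolation is Toom's method; see Knuth [11]. Storing the more significant data in polynomials of lower degree is the idea of priority encoding [2]. Convexity, in the form of average-free sets, is used by Abboud et al. [1] to enforce consistency in a knapsack constraint with few digits. Lemma 3 has a similar role.

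Fix an integer $L\ge2$, and put $N=L^L\ge4$. The *nodes* are $t=0,1,\dots,2N$. We use the convention $0^0=1$.

**Lemma 3.** For $1\le m\le N$, there are integers $\nu(t)$, one for each node, with the following properties.

(a) $\sum_t\nu(t)P(t)=0$ for every polynomial $P$ of degree less than $2m$.

(b) If a real function $f$ on the nodes satisfies $\sum_t\nu(t)f(t)t^j=0$ for $0\le j<m$, then $\sum_t\nu(t)f(t)^2\ge0$. Equality holds only if $f$ agrees with a polynomial of degree less than $m$.

*Proof.* Polynomials of degree less than $2m$ satisfy

$$\sum_{t=0}^{2m}(-1)^t\binom{2m}{t}P(t)=0 .$$

For each node $t'>2m$, interpolation gives a further relation $P(t')-\sum_{t<2m}\kappa_{t't}P(t)=0$, with rational coefficients. Add all these relations to a large integer multiple of the first, and clear denominators. The resulting $\nu$ satisfies (a). It is negative at the $m$ nodes $1,3,\dots,2m-1$ and positive at all the others.

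For (b), let $P$ be the polynomial of degree less than $m$ that agrees with $f$ where $\nu$ is negative. By (a) and the hypothesis,

$$\sum_t\nu(t)f(t)^2=\sum_t\nu(t)\,[f(t)-P(t)]^2 .$$

Each term on the right is nonnegative, and all vanish only if $f=P$ on the nodes. ||

Divide the digit positions $0,\dots,LN-1$ into $L$ *levels*. For $0\le\ell<L$, level $\ell$ consists of positions $\ell N,\dots,(\ell+1)N-1$. Cut it into $L^\ell$ consecutive *blocks* of length $L^{L-\ell}$.

For a block $\beta$, write $\ell_\beta$ for its level, $m_\beta$ for its length and $e_\beta$ for its lowest position. There are fewer than $N$ blocks, each of length at least 2, and

$$\ell_\alpha>\ell_\beta\ \Longrightarrow\ m_\alpha\le m_\beta/L. \tag{3}$$

Let $\nu_\beta$ be given by Lemma 3 with $m=m_\beta$, and put

$$\mu_{\beta j}(f)=\sum_t\nu_\beta(t)f(t)t^j .$$

Let $B$ be a large integer. From here through the proof of Lemma 6, implied constants depend only on $L$.

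For a function $f$ on the nodes, let $D(f)$ be the value at $B$ of its interpolating polynomial of degree at most $2N$. Lagrange's formula gives

$$D(f)=\frac{B(B-1)\cdots(B-2N)}{(2N)!}\sum_t(-1)^t\binom{2N}{t}\frac{f(t)}{B-t}. \tag{4}$$

Newton's formula, $D(f)=\sum_{i=0}^{2N}\binom Bi\Delta^if(0)$, shows that $D$ is a linear form with integer coefficients of size $O(B^{2N})$. Define further integer linear forms by

$$S_\beta(f)=\sum_{j=0}^{m_\beta-1}\mu_{\beta j}(f)B^{m_\beta-1-j}=\sum_t\nu_\beta(t)f(t)\frac{B^{m_\beta}-t^{m_\beta}}{B-t}, \tag{5}$$

$$w_\beta(f)=B^{e_\beta}\big[D(f)+B^{4N}S_\beta(f)\big].$$

Put $H=\lfloor\eta B\rfloor$. Here $\eta\in(0,1)$ depends only on $L$, and is so small that

$$|\mu_{\beta j}(f)|\le B/4$$

for all $\beta$, all $j<m_\beta$, and all $f$ with values in $\{0,\dots,H\}$.

A *system* $\mathbf f=(f_\beta)$ assigns to each block a function from the nodes to $\{0,\dots,H\}$. Block $\beta$ is *regular* if $f_\beta$ agrees with a polynomial of degree less than $m_\beta$. We then write $f_\beta$ for that polynomial also.

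The system is *admissible* if, for every $\beta$ and every $j$ with $0\le j<m_\beta/L$,

$$\sum_t(-1)^t\binom{2N}{t}f_\beta(t)t^j=0,\qquad \mu_{\beta j}(f_\beta)=0,\qquad \mu_{\beta,m_\beta+j}(f_\beta)=0. \tag{6}$$

Since $\sum_\beta m_\beta=LN$, there are only $3N$ equations (6).

**Lemma 4.** If $\mathbf f$ is admissible and $P$ is a polynomial of degree less than $m_\beta/L$, then

$$w_\beta(Pf_\beta)=P(B)\,w_\beta(f_\beta).$$

*Proof.* Write $P(B)-P(t)=(B-t)P_1(t)$, where $P_1$ has degree less than $m_\beta/L$. Substitute the function $(B-t)P_1(t)f_\beta(t)$ into (4) and (5). The denominators $B-t$ cancel. Then (4) vanishes by the first equation in (6), and (5) vanishes by the other two. ||

For a system $\mathbf f$, put $w(\mathbf f)=\sum_\beta w_\beta(f_\beta)$ and

$$
\begin{aligned}
Q(\mathbf f)={}&\sum_\beta B^{(2\ell_\beta+7)N}\sum_t\nu_\beta(t)f_\beta(t)^2\\
&-\sum_{\ell_\alpha=\ell_\beta}B^{e_\alpha+e_\beta}D(f_\alpha f_\beta)
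-2\sum_{\ell_\alpha>\ell_\beta}B^{e_\alpha}w_\beta(f_\alpha f_\beta).
\end{aligned}\tag{7}
$$

The last two sums run over ordered pairs of blocks, with $\alpha=\beta$ allowed in the middle sum. Products of functions are pointwise. Thus $Q$ never multiplies values taken at different nodes.

Let $w^{(\ell)}$ and $Q^{(\ell)}$ consist of the terms that involve only blocks of level at most $\ell$. Put $w^{(-1)}=Q^{(-1)}=0$.

We record the sizes of these terms. Let $U=B^{\ell N}$. If $\ell_\beta\le\ell$, then $e_\beta+m_\beta\le(\ell+1)N$. Hence, for any function $f$ on the nodes,

$$B^{e_\beta}\le UB^{N-2},\qquad B^{e_\beta}D(f)=O(UB^{3N-2}\max|f|),\qquad w_\beta(f)=O(UB^{5N-1}\max|f|).$$

Since the values in a system are $O(B)$, every system satisfies

$$w^{(\ell)}=B^{4N}\sum_{\ell_\beta\le\ell}B^{e_\beta}S_\beta(f_\beta)+O(UB^{3N})=O(UB^{5N}), \tag{8}$$

$$Q^{(\ell)}=U^2B^{7N}\sum_{\ell_\beta=\ell}\sum_t\nu_\beta(t)f_\beta(t)^2+O(U^2B^{6N})=O(U^2B^{7N+2}). \tag{9}$$

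**Lemma 5.** If $B$ is sufficiently large, every admissible system satisfies

$$w(\mathbf f)^2+Q(\mathbf f)\ge0 .$$

If all its blocks are regular, equality holds and $w(\mathbf f)=\sum_\beta B^{e_\beta}f_\beta(B)$.

*Proof.* Suppose first that all blocks of some level $\ell$ are regular, and put

$$\rho=\sum_{\ell_\alpha=\ell}B^{e_\alpha}f_\alpha(B).$$

For these blocks, $S_\alpha(f_\alpha)=0$ by Lemma 3(a). Hence $w^{(\ell)}=\rho+w^{(\ell-1)}$.

Consider the contributions of the three sums in (7) to $Q^{(\ell)}-Q^{(\ell-1)}$. The first contributes 0, by Lemma 3(a). The second contributes $-\rho^2$, because the products $f_\alpha f_\beta$ have degree less than $2N$. The third contributes $-2\rho\,w^{(\ell-1)}$, by (3) and Lemma 4; the lower blocks need not be regular for this. Therefore

$$(w^{(\ell)})^2+Q^{(\ell)}=(w^{(\ell-1)})^2+Q^{(\ell-1)}. \tag{10}$$

The assertions about systems whose blocks are all regular follow.

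Otherwise, let $\ell$ be the highest level containing a block that is not regular. By (10), it suffices to show that $(w^{(\ell)})^2+Q^{(\ell)}>0$.

*Case 1: $\mu_{\beta j}(f_\beta)=0$ for all blocks $\beta$ of level $\ell$ and all $j<m_\beta$.* By Lemma 3(b), the double sum in (9) is a positive integer. Hence $Q^{(\ell)}>0$ for large $B$.

*Case 2: one of these numbers is nonzero.* By (5), the sum in (8) is an expansion in distinct powers of $B$. Its coefficients are integers of absolute value at most $B/4$. Its highest nonzero coefficient is at a position $e\ge\ell N$. Its absolute value is therefore at least

$$B^e-\frac B4\cdot\frac{B^e-1}{B-1}\ \ge\ \frac U2 .$$

Thus $(w^{(\ell)})^2\ge U^2B^{8N}/5$ for large $B$. Since $N\ge4$, this exceeds $|Q^{(\ell)}|$ by (9). ||

## 6. An Almost Linear Lower Bound

**Lemma 6.** For every $\varepsilon\in(0,1)$, there is a seed with $K\ge R^{1-\varepsilon}$.

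*Proof.* Choose $L\ge 2$ with $(L-1)/(L+13)>1-\varepsilon$, and take $B$ sufficiently large.

An *item* $j$ consists of a node $t$ and a value $y_\beta\in\{0,\dots,H\}$ for every block $\beta$. There are $d=O(B^N)$ items. Let $\mathbf f^j$ be the system that has these values at $t$ and is zero at the other nodes. Put

$$\omega_j=w(\mathbf f^j),\qquad p_j=Q(\mathbf f^j).$$

These are integers. By (8) and (9) with $\ell=L-1$,

$$\omega_j=O(B^{(L+4)N}),\qquad \|p\|_1=\sum_j|p_j|=O(B^{(2L+7)N}).$$

A choice of one item at each node is the same thing as a system $\mathbf f$. Since $w$ is linear and $Q$ is a sum over the nodes, the indicator vector $u$ of such a choice satisfies

$$\omega\cdot u=w(\mathbf f),\qquad p\cdot u=Q(\mathbf f). \tag{11}$$

Next, attach to each item $j$ a vector $\chi_j$ with $5N+1$ integer coordinates. The first $2N+1$ coordinates are indexed by the nodes; they equal $2N$ at the node of the item and $-1$ elsewhere. The other $3N$ coordinates are the left sides of (6), evaluated at $\mathbf f^j$. The vectors of $2N+1$ items sum to zero exactly when there is one item at each node and the resulting system is admissible.

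Choose an integer $G=O(B)$ that exceeds the absolute value of every coordinate of every sum of $2N+1$ such vectors. Put

$$z_j=\sum_{i=0}^{5N}\chi_{ji}G^i=O(B^{6N}).$$

For $2N+1$ items, the numbers $z_j$ sum to zero exactly when the vectors do. Indeed, if the numbers summed to zero and the vectors did not, the lowest nonzero coordinate of the vector sum would be divisible by $G$.

Now put

$$\Lambda=B^{LN},\qquad V=B^{(L+5)N},\qquad T=B^{(L+12)N},$$

$$a_j=T+Vz_j-\omega_j,\qquad b=(2N+1)T .$$

Then $a_j=T(1+O(B^{-N}))$, so in particular $a_j\ge T/2$. We claim that $g(u)\ge0$ for all $u\in\mathbb Z^d$. There are four cases.

1. Suppose $u\notin\{0,1\}^d$. Then $E=\sum_ju_j(u_j-1)$ is at least 2, and $|u_j|\le E$ for every $j$. Hence $g(u)\ge(\Lambda T/2-\|p\|_1)E>0$.

2. Suppose $u$ is binary and $\sum u_j\ne2N+1$. Then $|r(u)|\ge T/2$, so $g(u)\ge T^2/4-\|p\|_1>0$.

3. Suppose $u$ is binary, $\sum u_j=2N+1$ and $z\cdot u\ne0$. Then $|r(u)|=|\omega\cdot u-Vz\cdot u|\ge V/2$, so $g(u)\ge V^2/4-\|p\|_1>0$.

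4. In the remaining case, $u$ represents an admissible system $\mathbf f$. By (11), $r(u)=w(\mathbf f)$ and $g(u)=w(\mathbf f)^2+Q(\mathbf f)$. This is nonnegative by Lemma 5.

It remains to exhibit many zeros of $g$. Put $h=\lfloor H/(N(2N)^N)\rfloor$. For each block $\beta$, choose a polynomial $f_\beta$ of degree less than $m_\beta-m_\beta/L$, with coefficients in $\{0,\dots,h-1\}$. Its values at the nodes lie in $\{0,\dots,H\}$, so we obtain a system with all blocks regular.

This system is admissible. For $j<m_\beta/L$, the polynomial $f_\beta(t)t^j$ has degree less than $2N$, which gives the first equation in (6). Both $f_\beta(t)t^j$ and $f_\beta(t)t^{m_\beta+j}$ have degree less than $2m_\beta$, so Lemma 3(a) gives the other two.

By Lemma 5, the corresponding $u$ has $g(u)=0$ and

$$r(u)=\sum_\beta B^{e_\beta}f_\beta(B).$$

The $(L-1)N$ chosen coefficients are base-$B$ digits of this number, at distinct positions below $LN$. Different choices therefore give different values in $\{0,\dots,\Lambda-1\}$. We have a seed with

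$$K=h^{(L-1)N}=\Omega(B^{(L-1)N}),\qquad R=\Lambda+\sum_ja_j=O(B^{(L+13)N}).$$

By the choice of $L$, we have $K\ge R^{1-\varepsilon}$ for large $B$. ||

**Theorem 2.** For every $\varepsilon\in(0,1)$, there is a constant $A$ with the following property. For every sufficiently large $M$, there are $n\le A\log M$ costs and a budget, all at most $M$, for which every deterministic or randomized procedure for $(*)$ needs at least $M^{1-\varepsilon}$ evaluations.

*Proof.* Fix a seed with $K\ge R^{1-\varepsilon/2}$, and apply Lemma 1 with $k=\lfloor\log M/\log R\rfloor$. The number of activities is $kd+1=O(\log M)$. By Lemma 2, the number of evaluations is at least

$$\tfrac12K^k-1\ \ge\ \tfrac12(M/R)^{1-\varepsilon/2}-1 .$$

This exceeds $M^{1-\varepsilon}$ for large $M$. ||

**Corollary 1.** For every $\varepsilon\in(0,1)$, there is a $\tau>0$ such that no procedure solves all problems $(*)$ with $O(2^{\tau n}M^{1-\varepsilon})$ evaluations. Nor does any procedure solve them with $O\big(2^{\tau n}(\max_jc_j)^{1-\varepsilon}(\log 2M)^s\big)$ evaluations, for any fixed $s$.

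*Proof.* Apply Theorem 2 with $\varepsilon/2$, and take $\tau=\varepsilon/(4A)$. ||

Abboud et al. [1] exclude running times of the form $O(2^{\tau n}M^{1-\varepsilon})$ for subset sum, assuming the Strong Exponential Time Hypothesis. For concave returns known only through their values, Corollary 1 gives a bound of the same form with no hypothesis, and for evaluations alone. It says nothing about returns given by explicit formulas.

For bounded costs, $(*)$ can be solved with a polynomial number of oracle calls; see Eisenbrand et al. [6]. The corollary shows that the dependence on the largest cost in such results cannot be made polylogarithmic, however much computation is allowed.

The constant $A$ produced by our proof is very large. Theorem 1 is the version that applies to problems of ordinary size.

## 7. Upper Bounds

Standard arguments show that the preceding bounds are nearly tight. The second bound below uses the centerpoint method of Basu and Oertel [4].

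**Theorem 3.** Let $M\ge2$. One deterministic procedure solves $(*)$ with $O(n+M\log M)$ evaluations. Another solves it with $O(n^22^n\log M)$ evaluations.

*Proof.* For each $c\le M$, consider the activities of cost $c$. Allocate $\lfloor M/c\rfloor$ units among them, one at a time, always taking a largest marginal return. Each intermediate allocation is optimal for its number of units [7, Corollary 1]. These allocations and their values determine a solution of $(*)$. They require two evaluations per activity and one per step, or at most $2n+\sum_{c\le M}M/c$ in all.

For the second bound we use Doignon's theorem [5]: a finite family of convex sets in $\mathbb R^n$ has a common integer point if every subfamily of at most $2^n$ sets has one.

Maintain a set $X$ of candidates, initially all the feasible allocations. Consider the convex hulls of the subsets of $X$ with more than $(1-2^{-n})|X|$ elements. Any $2^n$ of these hulls share a point of $X$. Hence all of them share an integer point $z$, which is feasible.

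With $2n$ evaluations, find $\phi(z)$ and the differences $\Delta_j=\phi_j(z_j+1)-\phi_j(z_j)$. By concavity, every candidate better than $z$ belongs to

$$X'=\{x\in X:\Delta\cdot(x-z)>0\}.$$

The convex hull of $X'$ does not contain $z$, so $|X'|\le(1-2^{-n})|X|$. Replace $X$ by $X'$ and repeat.

Initially $|X|\le(M+1)^n$, so $X$ is empty after $O(n2^n\log M)$ rounds. The best $z$ encountered is optimal. ||

Thus the base 2 in Theorem 1 and the exponent 1 in Theorem 2 cannot be increased. Nor can the number of activities in Theorem 2 be reduced to $o(\log M)$.

## 8. Application 1

The lower bounds hold for the flyaway-kit problem treated in [7]. There item $j$ has a random nonnegative integer demand $\xi_j$. The objective is to minimize the sum of the expected stockout costs

$$\gamma_j(x_j)=b_j\,\mathbb E\max(\xi_j-x_j,0)$$

subject to $C(x)\le M$.

Take the problem of Lemma 1 and its alterations $\mathcal P_v$. Let all the $b_j$ equal one number that exceeds every first difference in these problems. For each problem, define demand distributions by

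$$\Pr(\xi_j>y)=\frac{\phi_j(y+1)-\phi_j(y)}{b_j}\quad(0\le y\le M_k),\qquad \Pr(\xi_j>M_k+1)=0 .$$

These tail probabilities are nonincreasing by concavity. We get $\gamma_j(y)=\phi_j(M_k+1)-\phi_j(y)$ for $y\le M_k+1$, and $\gamma_j(y)=0$ thereafter.

The optimal allocations are unchanged, and the alteration at $v$ affects only the value $\gamma_0(v)$. Hence Theorems 1 and 2 hold for optimal kits when the demand distributions are arbitrary and are accessed through evaluations of expected stockout cost.

## 9. Application 2

Suppose that the returns are nonnegative, and that a feasible allocation worth at least $1-\delta$ times the optimum is acceptable. Hochbaum [10] gives a fully polynomial approximation scheme for this problem. Our examples determine the power of $1/\delta$ needed in the number of evaluations.

**Theorem 4.** Suppose that the returns are nonnegative.

(a) For $0<\delta<1$ and $M\ge2$, an acceptable allocation can be found deterministically with $O(n\delta^{-1/2}\log M)$ evaluations.

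(b) For every $\varepsilon\in(0,1/2)$ and all sufficiently small $\delta$, finding one with probability at least $1/2$ requires at least $\delta^{-1/2+\varepsilon}$ evaluations. This holds even when $n=O_\varepsilon(\log(1/\delta))$ and $M\le\delta^{-1/2}$.

*Proof.* Part (a) is the usual sandwich argument; see Rote [12]. Fix $j$, evaluate $\phi_j(0)$, and write $\Delta(y)=\phi_j(y)-\phi_j(y-1)$. For each power of two $J\le M$, start with the interval $[J,2J]$. Bisect a subinterval $[y,y']$ whenever $y'-y>1$ and

$$(y'-y)\,[\Delta(y)-\Delta(y')]>\delta\,\phi_j(J).$$

On each final interval, the chord lies between $(1-\delta)\phi_j$ and $\phi_j$ at the integers.

At any one depth, the drops $\Delta(y)-\Delta(y')$ sum to at most $\Delta(J)\le\phi_j(J)/J$. Hence at most $\min(2^i,2^{-i}/\delta)$ intervals are bisected at depth $i$. This makes $O(\delta^{-1/2})$ evaluations for each $j$ and $J$. An optimal allocation for the interpolated returns is acceptable.

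For (b), fix a seed with $K\ge R^{1-\varepsilon}$. By Lemma 1(a), the problems $\mathcal P_v$ have optimal value at most $A'R^{2k}$, for some constant $A'\ge1$. Take the largest $k$ with $\delta A'R^{2k}<1$. Then $R^k=\Theta(\delta^{-1/2})$, the budget is less than $\delta^{-1/2}$, and there are $O(\log(1/\delta))$ activities.

An acceptable allocation falls short of the optimum by less than 1. By Lemma 2, it has $x_0=v$, and finding it requires at least

$$\tfrac12K^k-1=\Omega(\delta^{-(1-\varepsilon)/2})$$

evaluations. This exceeds $\delta^{-1/2+\varepsilon}$ for small $\delta$. ||

## REFERENCES

1. Abboud, A., K. Bringmann, D. Hermelin and D. Shabtay, "SETH-Based Lower Bounds for Subset Sum and Bicriteria Path," *ACM Transactions on Algorithms*, Vol. 18 (2022), Article 6.

2. Albanese, A., J. Blömer, J. Edmonds, M. Luby and M. Sudan, "Priority Encoding Transmission," *IEEE Transactions on Information Theory*, Vol. 42 (1996), pp. 1737-1744.

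3. Basu, A., "Complexity of Optimizing over the Integers," arXiv:2110.06172, 2021.

4. Basu, A. and T. Oertel, "Centerpoints: A Link between Optimization and Convex Geometry," *SIAM Journal on Optimization*, Vol. 27 (2017), pp. 866-889.

5. Doignon, J.-P., "Convexity in Cristallographical Lattices," *Journal of Geometry*, Vol. 3 (1973), pp. 71-85.

6. Eisenbrand, F., C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin and S. Onn, "An Algorithmic Theory of Integer Programming," arXiv:1904.01361, 2019.

7. Fox, B., "Discrete Optimization via Marginal Analysis," P-3288, The RAND Corporation, Santa Monica, California, January 1966.

8. Frederickson, G. N. and D. B. Johnson, "The Complexity of Selection and Ranking in X + Y and Matrices with Sorted Columns," *Journal of Computer and System Sciences*, Vol. 24 (1982), pp. 197-208.

9. Hochbaum, D. S., "Lower and Upper Bounds for the Allocation Problem and Other Nonlinear Optimization Problems," *Mathematics of Operations Research*, Vol. 19 (1994), pp. 390-409.

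10. Hochbaum, D. S., "A Nonlinear Knapsack Problem," *Operations Research Letters*, Vol. 17 (1995), pp. 103-110.

11. Knuth, D. E., *The Art of Computer Programming*, Vol. 2, third edition, Addison-Wesley, 1997, Section 4.3.3.

12. Rote, G., "The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions," *Computing*, Vol. 48 (1992), pp. 337-361.
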